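# Sharp Sufficiency Thresholds for Convolutional Layers with Global Max Pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when a convolutional layer remains statistically sufficient after global max pooling, which keeps one number per filter and discards where it was attained. For an image with $p$ pixels and filters of size $k\times k$, the answer is governed by $k^2/\log p$. We first consider bounded images with dependent pixels whose conditional densities are at most $K$. A kernel area of order $K^2\log p$, with polynomially many random filters, is asymptotically sufficient for every target, and this order is optimal. We then determine the phase diagram in kernel area and width for Gaussian images. With unrestricted width, targets that depend on few pixels are erased below $k^2=2\log p$ and preserved above it. Sufficiency for all targets begins at a second threshold, $k^2\approx3.57\log p$. Above each threshold we find the exact exponent of the necessary width. Random filters attain all of these thresholds, so training cannot improve them.

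**Keywords:** sufficient transformation, anchor points, global max pooling, shotgun assembly, random polytopes

## 1 Introduction

Convolutional networks process an image by comparing each small patch with a shared bank of filters. Many architectures then apply global pooling, which reduces each feature map to its average or its maximum. Every later layer sees only these pooled values, so any information lost here is lost to the whole network.

Shen and Dong [1] proposed to study such losses through sufficiency: a layer output $Z$ should satisfy $P(Y\mid Z)=P(Y\mid X)$. They regard neurons as pairwise functions of the input and a set of anchor points, and use dense anchor points to study wide fully connected layers. Their theory of convolution takes a different route, through region separation, and involves neither weight sharing nor pooling. Yet their convolutional simulation uses both. It classifies the *location* of a bright patch after global average pooling, an operation designed to discard location.

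This raises a natural question: **is a globally pooled convolutional layer sufficient, and if so, how large and how numerous must its anchor points be?**

For average pooling, dense anchor points reveal all patches, and their overlaps restore the locations. Kernels of size $2\times2$ are enough. For max pooling, even infinitely many anchor points reveal only the convex hull of the patches. Sufficiency then depends on whether the vertices of that hull cover the image and can be fitted together. We show that this happens at a kernel area of order $\log p$. For Gaussian images we find the exact constants and the exact tradeoff with width.

**Paper Structure.** Section 2 discusses related work, and Section 3 fixes the model. Section 4 explains how pooled values reveal patches and locations. Section 5 treats general bounded images, and Section 6 gives the sharp Gaussian thresholds. Section 7 summarizes the results and their limits. The appendix contains the proofs.

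## 2 Related Work

**Invertibility and Pooling.** Injectivity of ReLU layers, including unpooled convolutions, is studied in [2]. Recovery from pooled representations is studied in [3, 4]. Summed neural features can determine a multiset [5], which is the principle behind our baseline for average pooling. Experiments show that position information can survive global pooling [6].

**Max Filtering.** The closest theoretical result is due to Cahill, Iverson, Mixon and Packer [7, Corollary 13]. It implies that $2p$ generic max-pooled filters determine every image up to a cyclic shift. They also point out the connection with convolutional layers [7, Example 9]. Their generic filters are as large as the image, however, so the result does not apply to localized filters.

**Shotgun Assembly and Random Polytopes.** Mossel and Ross [8] studied the reconstruction of labeled graphs from unordered neighborhoods. Sharp thresholds for random pictures were obtained in [9, 10]. There, all patches are observed, the alphabet is finite, and the obstruction comes from repeated patterns. Here the obstruction comes from missing patches, and the image itself determines which ones are missing. Thresholds for convex hulls of exponentially many independent points go back to [11], with the Gaussian case in [12]. Our first constant, $2$, is the familiar one for independent Gaussian points.

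**Contribution of Our Work.** To our knowledge, these are the first kernel-size thresholds for sufficiency under global max pooling. For typical images, we reduce the filter support from the $p$ pixels used in [7] to the optimal order $\log p$, and we recover absolute position. Our lower bounds cover arbitrary trained filters. The main difficulty is that patches overlap and all compete for the same maxima. We use Maurey's sampling argument [13] and the Hanson–Wright inequality [14] as tools. No theorem of [1] is needed.

## 3 Preliminaries

### 3.1 Globally Pooled Convolutional Layers

Let $X\in\mathbb R^{n\times n}$ be a random image, let $2\le k\le n$, and put $p=n^2$ and $d=k^2$. A *window* $W$ is a $k\times k$ square of positions inside the image. Its *patch* is $X_W\in\mathbb R^d$, read in the same order for every window. Thus we use stride one and no padding, as in the simulation of [1].

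A *max-pooled layer* of width $m$ has anchor points $\alpha_1,\dots,\alpha_m\in\mathbb R^d$, biases $\beta_j$, a nondecreasing activation $\sigma$, and output
$$Z_j=\max_W\sigma\big(\langle X_W,\alpha_j\rangle+\beta_j\big),\qquad j=1,\dots,m.$$
The parameters may be random or trained, provided they are independent of the test pair $(X,Y)$. They are known, and conditioning on $Z$ includes conditioning on them.

The *random layer* has independent $N(0,I_d)$ anchor points, zero biases and ReLU activation.

### 3.2 Recovery, Erasure and Sufficiency

Limits are taken as $n\to\infty$ unless stated otherwise, and logarithms are natural.

**Definition 1.** Let $S$ be a deterministic set of pixels, which may depend on $n$. A layer *recovers* $S$ if some function of $Z$ and the parameters equals $X_S$ with probability tending to one. It *erases* $S$ if $Z$ equals some function of $X_{S^c}$ and the parameters with probability tending to one.

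The next lemma translates these notions into sufficiency. We write $\operatorname{Err}^*$ for the Bayes error of a target with finitely many values.

**Lemma 1.** *Suppose $Y\perp X\mid X_S$.*

*(a) If $X_S$ can be decoded from $Z$ with error probability at most $\epsilon$, then*
$$\mathbb E\,\|P(Y\mid Z)-P(Y\mid X)\|_{\rm TV}\le2\epsilon,\qquad \operatorname{Err}^*(Z)\le\operatorname{Err}^*(X)+\epsilon.$$

*(b) If $X_S$ is independent of $X_{S^c}$, and $Z$ equals a function of $X_{S^c}$ and the parameters except with probability $\epsilon$, then*
$$\operatorname{Err}^*(Z)\ge1-\max_yP(Y=y)-\epsilon.$$

In particular, recovering the whole image gives asymptotic sufficiency uniformly over all targets.

## 4 From Anchor Points to Patches

### 4.1 Average Pooling

We begin with an elementary baseline.

**Proposition 1.** *Fix $n\ge k\ge2$, and let $X$ have a density. Replace the maximum over windows by the average, use ReLU activation, and let the sequence $(\alpha_j,\beta_j)$ be dense in $\mathbb R^{d+1}$. Then, for every target with finitely many values,*
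$$\lim_{m\to\infty}\mathbb E\,\|P(Y\mid Z)-P(Y\mid X)\|_{\rm TV}=0.$$

### 4.2 Max Pooling

A window $W$ *wins* $\alpha$ if $\langle X_W,\alpha\rangle$ is positive and exceeds $\langle X_V,\alpha\rangle$ for every other window $V$. The layer does not report the winner. Nevertheless, $d+1$ wins identify a patch, because they give an overdetermined linear system that is consistent.

A *junction* is a point $z\in\{1,\dots,n-1\}^2$, and its *block* is $\{z_1,z_1+1\}\times\{z_2,z_2+1\}$. Junctions are adjacent as in the square grid. A junction is *covered* if its block lies in a window that wins at least $d+1$ anchor points.

**Lemma 2.** *Let $X$ have a density. The random layer admits a decoder with the following property, almost surely. For every connected set of covered junctions that contains $(1,1)$ and $(n-1,n-1)$, it returns the value and position of every pixel in their blocks.*

## 5 Sufficiency for General Bounded Images

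**Definition 2.** An image $X\in[0,1]^{n\times n}$ is *$K$-diffuse* if each pixel, given all the others, has a density bounded by $K$.

This allows strong dependence. For example, take any random image with values in $[0,1-1/K]$ and add independent uniform noise on $[0,1/K]$ to each pixel. The result is $K$-diffuse, so $K$ can be read as the ratio of dynamic range to noise level.

**Theorem 1.** *There is an absolute constant $C$ such that the following hold.*

*(a) Let $X$ be $K$-diffuse. If $k^2\ge CK^2\log p$ and $m\ge(CK)^{k^2}$, then $X$ can be decoded from the random layer with probability at least $1-2/p$. Consequently, every target satisfies*
$$\mathbb E\,\|P(Y\mid Z)-P(Y\mid X)\|_{\rm TV}\le4/p.$$

*(b) Fix $K\ge6$, and suppose $k^2\le K^2(\log p)/24$. There is a $K$-diffuse image with independent pixels, and a set of $(1/2-o(1))p$ pixels, that every max-pooled layer of any width erases.*

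For fixed $K$ and the smallest kernel allowed in (a), the width is polynomial in $p$. In (b), the high-contrast half of the image wins every comparison against the low-contrast half. Together, the two parts identify $K^2\log p$ as the worst-case order of the required kernel area.

## 6 Sharp Thresholds for Gaussian Images

### 6.1 The Phase Diagram

Let the pixels now be independent standard normal variables. Suppose that
$$\frac{2\log p}{k^2}\to a\in(0,\infty),\qquad\frac{2\log m}{k^2}\to b\in(0,\infty],\tag{1}$$
and define
$$\tau=\frac{a}{1-e^{-b}},\qquad J(t)=t-1-\log t.$$

**Theorem 2.** *Assume (1) and $\tau<1$.*

*(a) There is $c>0$ such that the random layer recovers every set $S$ with $|S|\le p^c$.*

*(b) If also $4J(\tau)>a$, the random layer recovers the whole image.*

Both conditions are sharp, even for trained anchor points.

**Theorem 3.** *Assume (1), and consider any max-pooled layer.*

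*(a) If $\tau>1$, there is $c>0$, depending only on $a$ and $b$, such that the layer erases every set $S$ with $|S|\le p^c$.*

*(b) If $\tau\ge1$ or $4J(\tau)<a$, then the target $Y=\operatorname{sign}\sin\big(p^3\sum_iX_i\big)$ satisfies*
$$\operatorname{Err}^*(X)=0,\qquad\operatorname{Err}^*(Z)\to1/2.$$

An informal calculation explains the constants. The maximum in a unit direction is about $\sqrt{ad}$. A patch of squared norm $td$, with $t>a$, reaches this level in roughly a fraction $(1-a/t)^{d/2}$ of all directions. With $e^{bd/2}$ anchor points, it is therefore visible when $t>\tau$. A typical patch has $t=1$, which gives the first threshold. A pixel is lost when its whole neighborhood, of about $4d$ pixels, has variance below $\tau$. This has probability about $e^{-2dJ(\tau)}$, and comparison with $1/p$ gives the second threshold.

### 6.2 Kernel Size and the Number of Anchor Points

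Let $a_0=0.5598\ldots$ be the unique root of $4J(a)=a$ in $(0,1)$, and put $\kappa_0=2/a_0=3.57\ldots$.

**Corollary 1.** *Suppose $k^2/\log p\to\kappa\in[0,\infty)$, and leave the width unrestricted.*

- *If $\kappa<2$, every layer erases every set of at most $p^c$ pixels, for some $c>0$. This includes fixed kernel sizes.*
- *If $2<\kappa<\kappa_0$, a wide random layer recovers every set of at most $p^c$ pixels, for some $c>0$, but no layer is asymptotically sufficient for all targets.*
- *If $\kappa>\kappa_0$, a wide random layer is asymptotically sufficient for all targets.*

The theorems also give the necessary width. Write $m=p^{w+o(1)}$, so that $b=aw$, and let $t_a\in(0,1)$ solve $4J(t_a)=a$. Solving $\tau=1$ and $\tau=t_a$ gives the critical exponents
$$w_{\rm local}=-\frac{\log(1-a)}a\quad(a<1),\qquad w_{\rm all}=-\frac{\log(1-a/t_a)}a\quad(a<a_0).$$

| $k^2/\log p$ | 3 | 4 | 8 | 20 |
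|---|---|---|---|---|
| $w_{\rm local}$ | 1.65 | 1.39 | 1.15 | 1.05 |
| $w_{\rm all}$ | no width suffices | 3.97 | 1.81 | 1.35 |

Both exponents exceed one, and both tend to one as $k^2/\log p$ grows. They measure the cost of localized filters relative to the linear width in [7].

### 6.3 Classifying the Location of a Pattern

The first threshold also decides a large-image, max-pooled version of the task simulated in [1].

**Corollary 2.** *Let $Y$ be uniform on a fixed number $L$ of classes, and let $X$ be $\mu_Y$ plus independent standard Gaussian noise. Suppose the deterministic patterns $\mu_y$ have uniformly bounded norms and support sizes. Assume (1).*

*If $\tau<1$, the random layer satisfies $\operatorname{Err}^*(Z)-\operatorname{Err}^*(X)\to0$. If $\tau>1$, every max-pooled layer satisfies $\operatorname{Err}^*(Z)\to1-1/L$.*

The patterns may be translates of a single bright square. Location information thus passes from completely lost to completely preserved at $\tau=1$.

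## 7 Conclusion

Dense anchor points make global average pooling asymptotically sufficient with $2\times2$ kernels. Global max pooling needs a kernel area that grows logarithmically with the image, and neither width nor training can substitute for it.

| Property | $K$-diffuse images | Gaussian images |
|---|---|---|
| Pixel dependence | Allowed | None |
| Kernel area for all targets | Order $K^2\log p$ in the worst case | Threshold $\kappa_0\log p$ |
| Width | Polynomial for fixed $K$ | Exact exponent |
| Anchor points attaining the bound | Random | Random |
| Anchor points covered by the lower bound | Arbitrary | Arbitrary |

These results concern the information in exact real-valued outputs. Our decoder uses exhaustive search, and we make no claim about efficient or numerically stable decoding. We also do not resolve each transition on its critical curve.

# Appendix

## A Proofs

We write $|u|$ for the Euclidean norm and "w.h.p." for "with probability tending to one". Positive constants $c$ may change between occurrences. They may depend on fixed parameters, but not on $n$ or the anchor points. Asymptotic estimates are asserted for large $n$.

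We use the standard fact that the unit sphere of a $d$-dimensional normed space has an $\epsilon$-net with at most $(1+2/\epsilon)^d$ points.

### Proof of Lemma 1

(a) Write $P(Y\mid X)=f(X_S)$, and let $\hat X_S$ be the decoded value. Then $\mathbb E\|f(X_S)-f(\hat X_S)\|_{\rm TV}\le\epsilon$. Since $P(Y\mid Z)=\mathbb E[f(X_S)\mid Z]$, Jensen's inequality gives $\mathbb E\|P(Y\mid Z)-f(\hat X_S)\|_{\rm TV}\le\epsilon$. The triangle inequality gives the first bound. For the second, apply the Bayes classifier to $\hat X_S$.

(b) The assumptions make $Y$ independent of $X_{S^c}$ and the parameters. Any classifier based on $Z$ agrees with one based on these variables, except with probability $\epsilon$. ∎

### Proof of Proposition 1

By continuity, the infinite output sequence determines the pooled value for every $(\alpha,\beta)$. Its second distributional derivative in $\beta$ is the empirical distribution of the numbers $-\langle X_W,\alpha\rangle$. By the Cramér–Wold theorem, these distributions determine the set of patches.

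Almost surely all pixel values are distinct. Two patches then share a value exactly when their windows overlap, and that value determines their relative position. Since $k\ge2$, gluing the patches returns $X$.

An injective Borel map between standard Borel spaces has a measurable inverse on its image. Martingale convergence now gives $P(Y=y\mid Z_1,\dots,Z_m)\to P(Y=y\mid X)$ in $L^1$ for every $y$. ∎

### Proof of Lemma 2

List all $u\in\mathbb R^d$ such that $\langle u,\alpha_j\rangle=Z_j>0$ for at least $d+1$ indices $j$. The patch of every window with $d+1$ wins is listed.

Conversely, condition on $X$, and fix distinct indices $j_0,\dots,j_d$ and arbitrary windows $V_0,\dots,V_d$. Almost surely the equations
$$\langle u,\alpha_{j_i}\rangle=\langle X_{V_i},\alpha_{j_i}\rangle,\qquad i=1,\dots,d,$$
have a unique solution $u$, which is independent of $\alpha_{j_0}$. The remaining equation $\langle u-X_{V_0},\alpha_{j_0}\rangle=0$ has probability zero unless $u=X_{V_0}$. There are finitely many choices of indices and windows, so almost surely every listed vector is a patch.

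Glue the listed patches into clusters along shared values, as in the previous proof. Blocks of adjacent covered junctions overlap, so they lie in the same cluster. A cluster containing the blocks of $(1,1)$ and $(n-1,n-1)$ spans $n$ rows and $n$ columns, and has only one possible placement. The decoder returns the pixels of all clusters that span $n$ rows and $n$ columns. ∎

### Proof of Theorem 1

**(a)** Necessarily $K\ge1$. Put $\eta=1/(128K)$ and $r=\lceil\eta^{-2}\rceil$. Call $W$ *exposed* if $X_W$ has distance at least $\eta\sqrt d$ from the convex hull of
$$\mathcal U_W=\{0\}\cup\{X_V:V\ne W\}.$$

Suppose $W$ is not exposed, and choose a point $y$ of that hull within $\eta\sqrt d$ of $X_W$. Following Maurey [13], average $r$ independent random elements of $\mathcal U_W$ with mean $y$. The mean squared distance from $y$ is at most $d/r$. Hence some $u_1,\dots,u_r\in\mathcal U_W$ satisfy
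$$\Big|X_W-\frac1r\sum_{i=1}^ru_i\Big|\le2\eta\sqrt d.\tag{2}$$

There are at most $p^{r+1}$ ways to choose $W$ and the windows or zeros that supply the $u_i$. Fix one. The average in (2) equals $AX_W$ plus a function of the pixels outside $W$. Here $A$ is a fixed nonnegative matrix with row sums at most one. Its diagonal is zero, because every other window is a nonzero translate of $W$.

There is a set $T\subset W$ with $|T|\ge d/8$ such that the principal submatrix $A_{TT}$ has row sums at most $1/2$. To see this, select each index independently with probability $1/4$. Then discard the selected indices whose row sum over the selection exceeds $1/2$. By Markov's inequality and the zero diagonal, each index is retained with probability at least $1/8$.

The eigenvalues of $A_{TT}$ have modulus at most $1/2$, so $|\det(I-A_{TT})|\ge2^{-|T|}$. By the chain rule, the conditional density of $X_T$ given all other pixels is at most $K^{|T|}$. Under this conditioning, (2) puts $(I-A_{TT})X_T$ in a fixed ball of radius $2\eta\sqrt d$. The unit ball of $\mathbb R^t$ has volume at most $(2\pi e/t)^{t/2}$, so (2) has probability at most
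$$\Big(4K\eta\sqrt{2\pi e\,d/|T|}\Big)^{|T|}\le\big(\sqrt{\pi e}/8\big)^{|T|}\le e^{-d/8}.$$
For large $C$ we have $d\ge8(r+2)\log p$. All windows are then exposed with probability at least $1-1/p$.

If $W$ is exposed, some unit vector $\theta_0$ satisfies $\langle X_W-u,\theta_0\rangle\ge\eta\sqrt d$ for all $u\in\mathcal U_W$. Since $|X_W-u|\le\sqrt d$, the window wins every unit vector within $\eta/2$ of $\theta_0$. By the net bound, this cap has probability at least $(\eta/5)^d=(640K)^{-d}$.

Given $X$, the number of wins of $W$ is therefore binomial with mean at least $(C/640)^d\ge16d$, for large $C$. By the Chernoff bound, it is at most $d$ with probability at most $e^{-2d}\le p^{-2}$. Thus all junctions are covered with probability at least $1-2/p$. Apply Lemmas 2 and 1.

**(b)** Take independent pixels. Those in the first $\lfloor n/2\rfloor$ columns are uniform on $[0,1]$. The others are uniform on the interval of length $1/K$ centered at $1/2$. Let $S$ consist of the columns beyond $\lfloor n/2\rfloor+k$, and put $U_W=X_W-\frac12\mathbf 1$. This centering does not affect which window attains a maximum. If $\|\theta\|_1=1$, every window meeting $S$ has $\langle U_W,\theta\rangle\le1/(2K)$.

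Fix such a $\theta$, and consider the probability density
$$f(u)=\prod_{i=1}^d\Big(1+\frac{12}K\operatorname{sign}(\theta_i)u_i\Big)\quad\text{on }[-\tfrac12,\tfrac12]^d.$$
Under $f$, the variable $\langle u,\theta\rangle$ has mean $1/K$ and is at most $1/2$. It is therefore at least $3/(4K)$ with probability at least $1/(2K)$. Also $\int f^2\le(1+12/K^2)^d\le\sqrt p$. By Cauchy–Schwarz, the same event has probability at least $(2K)^{-2}p^{-1/2}$ under the uniform law.

The left half contains at least $p/(4d)$ disjoint windows. The probability that none of them reaches $3/(4K)$ is at most $\exp(-c\sqrt p/d)$. Take a union bound over a $1/(4K)$-net of the $\ell_1$ sphere, which has $p^{O(1)}$ points. W.h.p., for every $\theta$ on that sphere, some left window satisfies
$$\langle U_W,\theta\rangle\ge\frac3{4K}-\frac1{8K}>\frac1{2K}.$$
On this event, deleting all windows that meet $S$ changes no output of any layer. ∎

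### Gaussian Estimates

The proofs of Theorems 2 and 3 use four standard estimates. Write $\gamma_D=N(0,I_D)$.

**(G1)** For $t>1$, $P(\chi_D^2\ge tD)\le e^{-DJ(t)/2}$. Under (1), fix $R>1$ with $J(R^2)>a$. Then w.h.p.
$$|X_W|\le R\sqrt d\quad\text{for all windows }W.\tag{3}$$

**(G2)** A uniform unit vector $\theta\in\mathbb R^d$ satisfies $P(\theta_1\ge\rho)\le(1-\rho^2)^{(d-1)/2}$ for $0<\rho<1$. To see this, write $\theta=g/|g|$ with $g\sim\gamma_d$, and apply the Gaussian tail bound to $g_1$ given the other coordinates.

**(G3)** Let $Q=N(\mu,sI_D)$ with $|\mu|^2=\nu D$, where $s>0$ and $\nu\ge0$ are fixed. If $Q(A)\ge1/2$, then
$$\gamma_D(A)\ge\exp\big(-D(\nu+J(s))/2-O(\sqrt D)\big).$$
Indeed, under $Q$ the log-likelihood ratio has mean $D(\nu+J(s))/2$ and variance $O(D)$. By Chebyshev's inequality, it exceeds its mean by at most $O(\sqrt D)$ on a part of $A$ of $Q$-measure at least $1/4$.

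**(G4)** The Hanson–Wright inequality [14] states that, for $g\sim\gamma_D$, a matrix $A$ with zero diagonal, and $x>0$,
$$P(g^\top Ag\ge x)\le2\exp\big(-c_0\min\{x^2/\|A\|_F^2,\ x/\|A\|_{\rm op}\}\big),$$
where $c_0>0$ is absolute.

### Proof of Theorem 2

Since $a\le\tau<1$, we can fix $t$, $\rho>0$ and $\eta$ with
$$\max(\tau,\tfrac12)<t<1,\qquad\frac at<\rho^2<1-e^{-b},\qquad0<\eta<\min\Big(\frac14,\frac{t-a}2\Big).$$

A *core* is a square of side $k-1$ in the image. It has $q=(k-1)^2=(1-o(1))d$ pixels. A core $B'\ne B$ *shadows* the core $B$ if
$$\langle X_B,X_{B'}\rangle>|X_B|^2-\eta q.$$
Call $B$ *prominent* if $|X_B|^2\ge tq$ and no core shadows it.

**Step 1: W.h.p., every window containing a prominent core wins at least $d+1$ anchor points.**

Choose $\epsilon>0$ so small that $\epsilon\le\rho\eta/(4R)$ and $\rho\sqrt t-\epsilon>\sqrt{a(1+\epsilon)}$. Fix a window $W$ and a core $B\subset W$. Condition on $X_W$, and assume $|X_B|^2\ge tq$.

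Let $\theta\in\mathbb R^d$ equal $X_B/|X_B|$ on the positions of $B$ and zero elsewhere. Put
$$Q=N\big(\rho\sqrt d\,\theta,\ (1-\rho^2)I_d\big),\qquad H=\rho|X_B|-\epsilon\sqrt d>0.$$
For $V\ne W$, define
$$\psi_V=Q\big\{\alpha:\langle X_V,\alpha\rangle\ge H\sqrt d,\ |\alpha|^2\le(1+\epsilon)d\big\}$$
provided that
$$|X_V|\le R\sqrt d\quad\text{and}\quad\rho\langle X_V,\theta\rangle\le H-\epsilon\sqrt d,\tag{4}$$
and set $\psi_V=0$ otherwise. Under $Q$, the variable $\langle X_V,\alpha\rangle/\sqrt d$ is normal with mean $\rho\langle X_V,\theta\rangle$. If (4) holds, its variance is at most $R^2$. Hence, always,
$$\psi_V\le\omega:=e^{-\epsilon^2d/(2R^2)}.$$

At most $4d$ windows overlap $W$, and they contribute $o(1)$ to $\sum_V\psi_V$. If $V$ is disjoint from $W$, integrating first over $X_V$ gives $\mathbb E\psi_V\le\exp(-H^2/(2+2\epsilon))$. By the choice of $\epsilon$, these expectations sum to at most $e^{-cd}$.

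Split the windows disjoint from $W$ into $d$ classes according to their position modulo $k$. Within a class the windows are disjoint, so the $\psi_V$ are conditionally independent. Since $\mathbb Ee^{\psi_V/\omega}\le\exp(2\mathbb E\psi_V/\omega)$, a class has sum greater than $1/(8d)$ with probability at most $\exp(-1/(16d\omega))$. A union bound shows that w.h.p.
$$\sum_{V\ne W}\psi_V\le\frac14$$
simultaneously for all pairs $B\subset W$ with $|X_B|^2\ge tq$.

Now suppose that (3) also holds and that $B$ is prominent. Applying prominence to the core of $V$ that occupies the same relative position as $B$, we get
$$\langle X_V,\theta\rangle\le|X_B|-\frac{\eta q}{|X_B|}\le|X_B|-\frac{\eta\sqrt d}{2R}.$$
Thus (4) holds for every $V\ne W$. Moreover,
$$Q\big(\langle X_W,\alpha\rangle\le H\sqrt d\big)\le\omega,\qquad Q\big(|\alpha|^2>(1+\epsilon)d\big)=o(1).$$
It follows that $W$ wins with $Q$-probability at least $1/2$.

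By (G3), $W$ wins a standard Gaussian anchor point with probability at least $(1-\rho^2)^{d/2}e^{-O(\sqrt d)}$. Since $1-\rho^2>e^{-b}$, its number of wins given $X$ is binomial with mean at least $e^{cd}$. The Chernoff bound and a union bound over windows complete the step.

**Step 2: Shadows from nearby cores.**

For any distinct cores $B$ and $B'=B+v$, we claim that
$$P(B'\text{ shadows }B)\le2^{-q/2}e^{\eta q}.\tag{5}$$
Split $B$ into maximal progressions with step $v$, and append to each its next position. The extended progressions are disjoint. Therefore $\langle X_B,X_{B'}\rangle-|X_B|^2$ is a sum of independent terms of the form $\sum_{i=1}^l(g_ig_{i+1}-g_i^2)$, whose lengths $l$ add up to $q$.

The exponential of such a term has expectation $(\det T)^{-1/2}$. Here $T$ is tridiagonal of order $l+1$, with diagonal $(3,\dots,3,1)$ and off-diagonal entries $-1$. Elimination from the last row has first pivot $1$, and later pivots follow the rule $x\mapsto3-1/x$. All later pivots are thus at least $2$, so $T$ is positive definite and $\det T\ge2^l$. Markov's inequality gives (5).

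Call two cores *near* if their upper left corners are within $2d$ in each coordinate. A core is *locally shadowed* if a near core shadows it. By (5), this has probability $O(d^2)2^{-q/2}e^{\eta q}\le e^{-cd}$.

**Step 3: Shadows from distant cores.**

Call $B$ *weak* if $|X_B|^2<tq$ or if it is shadowed by a core that is not near it. A core that is not prominent is weak or locally shadowed.

Put $\zeta=de^{-qJ(t)/2}$. We claim that there is an event $\mathcal E$, of probability at least $1-1/d$, such that any $r$ disjoint cores in a square of side $d$ satisfy
$$P(\mathcal E\text{ holds and all }r\text{ cores are weak})\le\zeta^r.\tag{6}$$

For a family $\mathcal B$ of cores, define the random variable
$$F(\mathcal B)=\gamma_q\big\{u:\ |u|^2<tq,\text{ or }\langle u,X_{B'}\rangle>|u|^2-\eta q\text{ for some }B'\in\mathcal B\big\}.$$
Write $F$ for its value on the family of all cores. For a fixed $u$ with $|u|^2\ge tq$, the exponential Markov inequality and a union bound show that $u$ lies in this set with probability at most
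$$p\,e^{\eta q-|u|^2/2}\le e^{-(|u|^2-tq)/2},$$
because $a+2\eta<t$.

Let $\lambda=(1/t-1)/2$, which lies in $(0,1/2)$. For every $u$, the probability of lying in the set is then at most $e^{-\lambda(|u|^2-tq)}$. Integrating over $u$ gives
$$\mathbb EF\le e^{\lambda tq}(1+2\lambda)^{-q/2}=e^{-qJ(t)/2}.$$
Take $\mathcal E=\{F\le\zeta\}$, which has probability at least $1-1/d$ by Markov's inequality.

Given a square of side $d$, let $\mathcal B$ consist of the cores disjoint from it. A core in the square is near every core outside $\mathcal B$. Conditionally on the pixels outside the square, the $r$ chosen cores are independent and standard Gaussian. They are therefore all weak with conditional probability at most $F(\mathcal B)^r$. Finally, $F(\mathcal B)$ depends only on the outside pixels, and $\mathcal E$ implies $F(\mathcal B)\le\zeta$. This proves (6).

**Step 4: Proof of (b).**

The *cores of a junction* $z$ are those products $I_1\times I_2$ that fit in the image, where
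$$I_i=[z_i-k+2,\,z_i]\quad\text{or}\quad I_i=[z_i+1,\,z_i+k-1].$$
They are pairwise disjoint, and each lies in a common window with the block of $z$. By Step 1, w.h.p. every junction with a prominent core is covered. A junction has four cores, except for $O(nk)$ junctions near an edge that have two, and $O(k^2)$ near a corner that have one.

Suppose $4J(\tau)>a$. Since $J$ decreases on $(0,1)$ and $a\le\tau$, we have $4J(a)>a$. As $4J(0.6)<0.6$, this forces $a<0.6$. Both $4J(1/2)$ and $\log2$ exceed $0.6$. We may therefore choose $t$ and $\eta$ above so that also
$$4J(t)>a,\qquad a+2\eta<\log2.$$

By (5) and a union bound, w.h.p. no core is locally shadowed. By (6), the probability that $\mathcal E$ holds and some junction has only weak cores is at most
$$p\zeta^4+O(nk)\zeta^2+O(k^2)\zeta.$$
This tends to zero, because $p\zeta^4=(n\zeta^2)^2=\exp\big(d(a-4J(t))/2+o(d)\big)$. Hence all junctions are covered w.h.p., and Lemma 2 applies.

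**Step 5: Proof of (a).**

Return to the original assumptions on $t$ and $\eta$. We first show that, for a large constant $r$, w.h.p. no square of side $d$ contains $2r$ disjoint non-prominent cores.

If $rJ(t)>a$, then (6) and a union bound exclude $r$ disjoint weak cores. The remaining possibility is $r$ disjoint cores $B_i$ with $|X_{B_i}|^2\ge tq$, each shadowed by a near core $B_i'$. In that case
$$\sum_{i=1}^r\langle X_{B_i},X_{B_i'}\rangle\ge r(t-\eta)q\ge rq/4.$$
The left side is a quadratic form whose matrix $A$ has zero diagonal and $rq$ nonzero entries, all equal to one. There is at most one such entry in each row and at most $r$ in each column. Hence $\|A\|_F^2=rq$ and $\|A\|_{\rm op}\le\sqrt r$. By (G4), the probability is at most $2\exp(-c_0\sqrt r\,q/16)$. There are at most $p\,d^{O(r)}$ choices of cores, so a large constant $r$ excludes this case too.

Consider any square array of junctions of side $\lfloor d/2\rfloor$. All its cores lie in a square of side $d$. Choose one core for each uncovered junction, and take a maximal disjoint subfamily. On the events above, it has fewer than $2r$ members, and every uncovered junction is within distance $2k$ of one of them. The uncovered junctions therefore occupy only $O(rk)=o(d)$ rows and columns of the array.

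The fully covered rows and columns of the array form a connected set. Two arrays that differ by a unit shift share a fully covered row or column. Thus the union $G$ of these sets, over all arrays, is a connected set of covered junctions. It contains every junction that lies in a fully covered array.

By Steps 2 and 3, the probability that $\mathcal E$ holds and a given core is not prominent is at most $e^{-cd}$. Apply this to the $O(d^2)(|S|+2)$ cores within distance $2d$ of $S$ or of the two corner junctions. If $|S|\le p^{c'}$ for a small enough $c'>0$, then w.h.p. they are all prominent. In that case $G$ contains $(1,1)$ and $(n-1,n-1)$, and its blocks cover $S$. Lemma 2 completes the proof. ∎

### Proof of Theorem 3

All bounds below are uniform in the layer, so we may condition on its parameters. Discard zero anchor points, whose outputs are constant, and put $\theta_j=\alpha_j/|\alpha_j|$.

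Fix $0<s<t<\tau$, to be specified later, and choose $a'$ with $t(1-e^{-b})<a'<a$. Define
$$h=\sqrt{a'd},\qquad\mathcal P=\{u\in\mathbb R^d:\langle u,\theta_j\rangle\le h\text{ for all }j\}.$$

**Step 1: W.h.p., $\max_W\langle X_W,\theta\rangle>h$ for every unit vector $\theta$.**

Take $a''\in(a',a)$. There are at least $p/(4d)$ disjoint windows. In a fixed direction, each exceeds $\sqrt{a''d}$ with probability $e^{-a''d/2-o(d)}$. The probability that none does is at most $\exp(-e^{cd})$. Take a union bound over a net of constant mesh smaller than $(\sqrt{a''}-\sqrt{a'})/R$, which has $e^{O(d)}$ points, and use (3).

**Step 2: If $u\sim N(0,sI_d)$, then $P(u\notin\mathcal P)\le e^{-cd}$.**

By (G1), we may restrict to $|u|^2\le td$. If $t\le a'$, which always holds when $b=\infty$, this already gives $u\in\mathcal P$. Otherwise (G2) bounds the remaining probability by $m(1-a'/t)^{(d-1)/2}$. This is exponentially small, since $1-a'/t<e^{-b}$.

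**Step 3: Hidden pixels.**

Define
$$\tilde Z_j=\sigma\Big(|\alpha_j|\max\big\{h,\ \max_W\langle X_W,\theta_j\rangle\big\}+\beta_j\Big).$$
By Step 1, $\tilde Z=Z$ w.h.p. Call a pixel *hidden* if every window containing it has its patch in $\mathcal P$.

Let $\tilde Z^S$ be given by the same formula, with all windows meeting $S$ omitted. It is a function of $X_{S^c}$, and it equals $\tilde Z$ whenever every pixel of $S$ is hidden.

**Step 4: Proof of (a).**

If $\tau>1$, take $s=1$. By Step 2, all pixels of $S$ are hidden except with probability at most $|S|de^{-cd}$. This tends to zero if $|S|\le p^{c'}$ for a small enough $c'>0$. Hence $Z=\tilde Z^S$ w.h.p.

**Step 5: Proof of (b).**

Either hypothesis allows us to choose $s<t<\min(\tau,1)$ with $4J(s)<a$. The image contains $e^{ad/2-o(d)}$ disjoint squares of side $2k-1$. Whether the center of such a square is hidden depends only on the pixels in that square.

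If those pixels had variance $s$, Step 2 would make the center hidden with probability at least $1-de^{-cd}\ge1/2$. By (G3), with $\mu=0$ and $D=(2k-1)^2\le4d$, the actual probability is at least $e^{-2dJ(s)-o(d)}$. The squares are independent and $2J(s)<a/2$, so w.h.p. some pixel is hidden.

Number the pixels, and let $A_i$ be the set of images whose first hidden pixel is $i$. The set of images in which a given pixel is hidden is convex. With the other pixels $X_{-i}$ fixed, the section of $A_i$ is therefore an interval with at most $p-1$ intervals removed. It is thus a union of at most $p$ disjoint intervals.

Let $\varphi$ be the standard normal density. For every interval $I$ and every real $y$,
$$\Big|\int_I\operatorname{sign}\sin\big(p^3(x+y)\big)\,\varphi(x)\,dx\Big|=O(p^{-3}).$$
This follows by integration by parts, since the square wave has a primitive bounded by $\pi p^{-3}$ and $\varphi$ has bounded variation.

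Now let $f$ be any classifier with values in $\{-1,1\}$. On $A_i$ we have $f(\tilde Z)=f(\tilde Z^{\{i\}})$, which does not depend on $X_i$. Integrating first over $X_i$ gives
$$\big|\mathbb E[Yf(\tilde Z)\mathbf 1_{A_i}]\big|=O(p^{-2}).$$
Sum over the $p$ pixels. Since $\bigcup_iA_i$ and $\{Z=\tilde Z\}$ both hold w.h.p., we obtain $\mathbb E[Yf(Z)]=o(1)$, uniformly in $f$. Thus $\operatorname{Err}^*(Z)\to1/2$. Since $Y$ is a function of $X$, $\operatorname{Err}^*(X)=0$. ∎

### Proof of Corollary 1

For $\kappa>0$, apply Theorems 2 and 3 with $a=2/\kappa$ and $b=\infty$, so that $\tau=a$. Narrower layers inherit the negative conclusions, because we may add anchor points to them.

For $\kappa=0$, repeat the proof of Theorem 3(a) with $h=\sqrt{\log p}$. W.h.p. all patches have norm $O(\sqrt{\log p})$. In a fixed direction, the disjoint windows all stay below $\sqrt{1.5\log p}$ with probability at most $\exp(-p^c)$, so the net argument of Step 1 applies. Since $d=o(\log p)$, a patch has norm greater than $h$ with probability at most $p^{-c}$. This replaces Step 2, and Steps 3 and 4 go through as before. ∎

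### Proof of Corollary 2

Let $S$ be the union of the supports of the patterns. Its size is bounded, $Y\perp X\mid X_S$, and $X_S$ is independent of $X_{S^c}$.

The likelihood ratio of class $y$ with respect to pure noise has second moment $e^{|\mu_y|^2}=O(1)$. By Cauchy–Schwarz, an event of probability $o(1)$ under pure noise has probability $o(1)$ under every class. Hence recovery of $S$ in Theorem 2(a), and erasure of $S$ in Theorem 3(a), both carry over to this model. Lemma 1 gives the two conclusions. ∎
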